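# Nearest Neighbor Density Estimates and the Exact Minimax Risk on Scale-Invariant Sobolev Classes

Claude

*Autonomous unpublished manuscript*

For a positive integer $s$ and a density $f$ on $\mathbb R^p$, $p>2s$, put $J(f)=\int|\nabla^s f^{1/2-s/p}|^2$. A $k$-nearest neighbor estimate is shown to have squared Hellinger risk at most $C\{1/k+(k/n)^{2s/p}J(f)\}$, with no further condition on the tail, support or size of $f$. For $s=1,2$ this is the classical estimate with a suitable weight function; for larger $s$ it is a local polynomial version. The asymptotic minimax risk on $\{J\le L\}$, for $L$ above the sharp Sobolev constant, is found with its exact constant. It is attained by a nearest neighbor estimate, tuned to $s$ and $L$, that uses two values of $k$ and a local correction. Kernel estimates with a single bandwidth, however chosen, are not uniformly consistent on these classes.

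*Key words and phrases:* Density estimates, $k$-nearest neighbor, tail behavior, Hellinger distance, Pinsker constant, Sobolev inequality.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ is a sample from a density $f$ on $\mathbb R^p$, and write $R=R_k(x)$ for the distance from $x$ to its $k$th nearest neighbor in the sample. The nearest neighbor estimate with weight function $w$ is

$$f_n(x)=\frac1{nR^p}\sum_{j=1}^n w\Big(\frac{x-X_j}{R}\Big).\tag{1}$$

Estimates of this kind [3, 5, 15] are attractive because the bandwidth adjusts itself to the data. Mack and Rosenblatt [16] asked what this gains over a kernel estimate. They found that the best pointwise mean square errors agree, and that the bias of (1) carries a factor $f(x)^{-2/p}$, which can do great harm in the tail. Their examples were one-dimensional. Terrell and Scott [22] observed that the method begins to be useful in three or more dimensions. Zhao and Lai [25] showed that a truncated version has a better $L^1$ rate than the kernel estimate for heavy tails. They assume a bounded density, pointwise bounds on its derivatives and a polynomial tail condition, and for the heaviest tails their rate does not match their lower bound.

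Estimation on the whole space in $L^1$ or Hellinger distance usually requires control of the tail as well as smoothness [4, 9, 12]. Sart [21] gives Hellinger rates when $\sqrt f$ lies in a Besov ball and the tail is restrained by the Besov norm or by a separate condition. Exact constants of Pinsker's type [19] are known for densities in $L^2$ [7], and in Hellinger distance for densities bounded below on an interval [18]. The recent version of Pinsker's theorem on $\mathbb R^p$ in [2] uses a confining potential.

We show that the factor $f^{-2/p}$ is exactly right when smoothness is measured in a way that does not depend on the unit of length. One such smoothness condition suffices on all of $\mathbb R^p$, and under it nearest neighbor bandwidths are optimal down to the constant. We know of no earlier exact Hellinger minimax theorem for a class that is invariant under all translations and dilations.

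Let $s$ be an integer with $1\le s<p/2$, and set

$$q=\frac{2p}{p-2s},\qquad u=f^{1/q}=f^{1/2-s/p},\qquad J=J(f)=\int|\nabla^su|^2 .\tag{2}$$

Here $\nabla^s u$ is the array of all $p^s$ weak derivatives of order $s$, and $J=\infty$ unless they lie in $L^2$. The functional $J$ is unchanged by translations, rotations and dilations of the distribution. It is finite for all normal and multivariate $t$ densities, and for the unbounded densities proportional to $|x|^{-\alpha}e^{-|x|^2}$, $0<\alpha<p$. On $\mathcal H=\{v\in L^q:\nabla^sv\in L^2\}$ the sharp Sobolev inequality [13] reads

$$\|\nabla^sv\|_2^2\ge S\|v\|_q^2,\qquad S=(4\pi)^s\,\frac{\Gamma(p/2+s)}{\Gamma(p/2-s)}\Big(\frac{\Gamma(p/2)}{\Gamma(p)}\Big)^{2s/p}.\tag{3}$$

Thus $J\ge S$, with equality for the density $f_0\propto(1+|x|^2)^{-p}$. The loss of a nonnegative estimate $g$ is $d^2(g,f)=\int(\sqrt g-\sqrt f)^2$. We write $c$ for the volume of the unit ball, $\mu_n$ for the empirical measure, and $w_h=h^{-p}w(\cdot/h)$, with the same notation for other kernels.

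A local polynomial companion of (1) is defined as follows. Let $B$ and $B'$ be the open balls about $x$ of radii $R$ and $R/2$. Let $\mathcal A$ consist of all cubes and all sets $\{\Pi>0\}$, where $\Pi$ is a polynomial of degree at most $2s$. For a signed measure or a function $\nu$, put $\|\nu\|_x=\sup_{A\in\mathcal A}|\nu(A\cap B')|$. Among the polynomials $P$ of degree less than $s$, choose measurably a minimizer $\hat P$ of $\|\mu_n-|P|^q\|_x$. Set $\hat g=|\hat P|^q$ and $g_{n,k}(x)=\hat g(x)$. This combines local parametric fitting [11, 14] with Yatracos' minimum distance method [24].

**Theorem 1.** *Let $p>2s$. For every density $f$ and all $2\le k\le n$,*

$$E\,d^2(g_{n,k},f)\le C\Big\{\frac1k+\Big(\frac kn\Big)^{2s/p}J(f)\Big\},\tag{4}$$

*where $C=C(p,s)$. If $s$ is $1$ or $2$, the estimate (1) satisfies the same bound with $C=C(p,w)$, provided that $w$ is a bounded probability density vanishing for $|z|\ge1/2$, with $\int zw(z)\,dz=0$ when $s=2$.*

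Thus $k\asymp n^{2s/(p+2s)}$ gives the rate $n^{-2s/(p+2s)}$ whenever $J(f)<\infty$.

To reach the best constant we use a second integer $\ell\le k$ and a tolerance $\eta>0$. Call $x$ *flat* if

$$\big\|\mu_n-\mu_n(B)/|B|\big\|_x\le\eta\,\mu_n(B),\tag{5}$$

and put

$$f_n^*(x)=\begin{cases}\big(f_n(x)+\hat g(x)-w_R*\hat g(x)\big)_+&\text{if $x$ is flat,}\\ g_{n,\ell}(x)&\text{otherwise.}\end{cases}\tag{6}$$

The weight $w$ may now take both signs. For $s=1$ the correction $\hat g-w_R*\hat g$ is zero.

**Theorem 2.** *Let $p>2s$ and $L>S$, and define*

$$\rho_n=\frac{p+2s}4\Big(\frac{\Omega}{n}\Big)^{2s/(p+2s)}\Big(\frac{q^2(L-S)}p\Big)^{p/(p+2s)},\qquad\Omega=\frac{cs}{(2\pi)^p(p+s)(p+2s)}.\tag{7}$$

*Then, with the infimum taken over all nonnegative estimates,*

$$\inf_{\hat f}\ \sup_{J(f)\le L}E\,d^2(\hat f,f)=(1+o(1))\rho_n\qquad(n\to\infty).$$

*There are choices of $w,k,\ell,\eta$, depending only on $n,p,s,L$, for which $\sup_{J(f)\le L}E\,d^2(f_n^*,f)=(1+o(1))\rho_n$.*

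The last theorem concerns the kernel estimate $\hat f_b=(w_b*\mu_n)_+$. It also shows that the power of $f$ in (2) is forced.

**Theorem 3.** (a) *Let $p>2s$ and $L>S$. There is an $\varepsilon>0$ such that, for every $n$ and every integrable $w$,*
$$\sup_{J(f)\le L}E\inf_{b>0}d^2(\hat f_b,f)\ge\varepsilon .$$

(b) *Let $p>2s$ and $\gamma>q/2$. There is a density with $J(f)<\infty$ such that, for each bounded $w$ of compact support, $\inf_bd^2(\hat f_b,f)\ge c_1(\log n)^{1-\gamma}$ for all $n\ge2$ and all samples. Here $c_1=c_1(f,w)>0$.*

(c) *Let $p,s$ be any positive integers, and let $L>0$, $\alpha>0$, $\alpha\ne1/2-s/p$. The minimax risk on $\{f:\int|\nabla^sf^\alpha|^2\le L\}$ is at least $1/4$ for every $n$.*

Theorems 1 and 2 are proved in §3. Theorem 3 is proved and discussed in §4.

## 2. Preliminary Remarks

Constants $C$ depend only on $p$ and $s$, and on the weight function where one is involved. The law of $X_1$ is $\mu$, and $\operatorname{av}_K$ denotes the Lebesgue average over $K$.

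We begin by conditioning on the radius, as in [16, §2]. Fix $x$. The variable $T=\mu(B)$ has the Beta$(k,n-k+1)$ law. Given $T=t$, the radius is the least $r=r(x)$ for which the ball about $x$ has mass $t$, and the $k-1$ observations in $B$ are independent with density $f/t$. Write $E_t$ for this conditional expectation. On $B$ put

$$\mu_n=\lambda\nu,\qquad\lambda=\frac{k-1}{nT},$$

so that $\nu(B)=t$ and $E_t\nu=\mu$ on $B$. Multiplying the density of $T$ by $\lambda$ gives the density of a Beta$(k-1,n-k+1)$ variable $T'$. Hence, for $0\le\alpha\le2$,

$$E\lambda T^\alpha=E\,T'^{\alpha}\le(k/n)^\alpha,\qquad E(\sqrt\lambda-1)^2\le\frac{\operatorname{Var}T'}{(ET')^2}\le\frac1{k-1}.\tag{8}$$

If an estimate is written as $\lambda\tilde f$, then for every $\varepsilon>0$

$$\big(\sqrt{\lambda\tilde f}-\sqrt f\big)^2\le(1+\varepsilon)\lambda\big(\sqrt{\tilde f}-\sqrt f\big)^2+(1+\varepsilon^{-1})(\sqrt\lambda-1)^2f.\tag{9}$$

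The law of $T$ does not depend on $x$. It is therefore enough to bound $\int E_t(\sqrt{\tilde f}-\sqrt f)^2dx$ for each $t$.

Fix $t\in(0,1)$ and assume $J<\infty$. The balls $B=B_x$ and $B'=B_x'$ are now nonrandom. Define the following functions of $x$:

$$\bar f=\frac t{|B|},\qquad a=\operatorname{av}_{B'}f\le2^p\bar f,\qquad\omega=\frac1t\int_B|f-\bar f|,\qquad D=\frac{\|\nu-f\|_x}t .$$

For a Vapnik–Chervonenkis class and $j\ge2$, the $j$th moment of the supremum of the empirical process is at most a constant times the $j$th moment of the envelope [23, Theorem 2.14.1]. With the envelope $1_{B'}$ this gives

$$E_tD^j\le C\,(a/\bar f)\,k^{-j/2},\qquad j=2,4.\tag{10}$$

The function $r$ is positive and has Lipschitz constant one. Consequently

$$y\in B_x'\quad\Longrightarrow\quad x\in B_y\ \text{ and }\ r(x)/2>r(y)/3 .\tag{11}$$

By Fubini's theorem, for $\Phi\ge0$,

$$\int\operatorname{av}_{B'_x}\Phi\,dx\le3^p\int\Phi,\qquad\text{in particular}\quad\int a\le3^p.\tag{12}$$

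By Besicovitch's theorem, any bounded set can be covered with bounded overlap by balls $B_x$ centered in it. Each has mass $t$, so

$$\mu\Big\{x:\int_{B_x}\Phi>z\Big\}\le\frac{Ct}z\int\Phi,\qquad z>0.\tag{13}$$

Combining a cover by sets of equal mass with the critical Sobolev inequality is Rozenblum's method for counting bound states [20]. Nearest neighbor balls supply such a cover automatically.

Let $F=|\nabla^su|$, and let $F^*$ be its Hardy–Littlewood maximal function. For a ball $K$ of radius $\varrho$, let $P_K$ be the averaged Taylor polynomial of $u$ of degree less than $s$ [6, Chapter 4]. It is linear in $u$, reproduces polynomials of degree less than $s$, and satisfies

$$\sup_K|P_K|\le C\operatorname{av}_K|u|,\qquad|u-P_K|(y)\le C\int_K\frac{F(z)\,dz}{|y-z|^{p-s}}\le C\varrho^sF^*(y),\quad y\in K.\tag{14}$$

Here and below, points are taken outside a null set that does not depend on the ball. We also use the Sobolev and Sobolev–Poincaré inequalities

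$$\|u-P_K\|_{L^q(K)}\le C\|F\|_{L^2(K)},\qquad\|u-\operatorname{av}_Ku\|_{L^q(K)}\le C\|\nabla u\|_{L^m(K)},\qquad\|\nabla u\|_m\le CJ^{1/2},$$

where $1/m=1/q+1/p$, so that $2\le m<q$. The second holds for cubes as well.

Put $H=t^{s/p}F^*$ and $H_*(x)^2=H(x)^2+\operatorname{av}_{B'_x}H^2$. The maximal theorem and (12) give

$$\int H_*^2\le Ct^{2s/p}J.\tag{15}$$

**Lemma 1.** *If $y$ lies in a ball $K$ with $\mu(K)\le\tau$, then*

$$f(y)\le C\{\tau^{2s/p}F^*(y)^2+\tau/|K|\}.\tag{16}$$

*Moreover $g=|P_{B'}|^q$ satisfies*

$$g\le Ca\quad\text{and}\quad|\sqrt f-\sqrt g|\le CH\qquad\text{on }B'.\tag{17}$$

*Proof.* For any $\varrho$ not exceeding the radius of $K$, apply (14) to a ball of radius $\varrho$ inside $K$ that contains $y$. With Hölder's inequality this gives
$$u(y)\le C\{\varrho^sF^*(y)+\tau^{1/q}\varrho^{-p/q}\}.$$
Since $s+p/q=p/2$, the two terms agree at $\varrho=(\tau^{1/q}/F^*(y))^{2/p}$. Taking the smaller of this value and the radius of $K$ proves (16).

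The bound $g\le Ca$ follows from (14) and Jensen's inequality. Let $C_1$ be a large constant. At points of $B'$ where $f>C_1\bar f$, (16) gives $g\le f\le CH^2$. At the other points, the mean value theorem and the identity $q/2-1=qs/p$ give
$$|\sqrt f-\sqrt g|\le C\bar f^{s/p}|u-P_{B'}|\le C\bar f^{s/p}r^sF^*\le CH.\qquad∎$$

**Lemma 2.** *There is a $\delta=\delta(p,s)>0$ such that, with $C_0=2\cdot3^p$,*

$$\int_{\{a<\delta\bar f\}}a\le Ct^{2s/p}J,\tag{18}$$

$$\int_{\{a>C_0f\}}a\le C\int\omega f\le Ct^{1/p}J^{1/2}.\tag{19}$$

*Proof.* Call $y$ good if $\int_{B_y}F^2\le z_0t^{2/q}$. In that case $u$ is within $Cz_0^{1/2}t^{1/q}$ of a polynomial $P$ of degree less than $s$ in $L^q(B_y)$. By compactness, every ball of radius $r(y)/10$ inside $B_y$ carries at least a fixed fraction of $\int_{B_y}|P|^q$. If $z_0$ is small, every such ball therefore has $\mu$-mass at least $\delta t$.

If $y\in B'_x$, then by (11) the set $B_x'\cap B_y$ contains such a ball. So $B_x'$ contains no good point when $a(x)<\delta\bar f(x)$. By (12) and (13), the left side of (18) is at most $3^p\mu\{\text{not good}\}\le Ct^{1-2/q}J$, and $1-2/q=2s/p$.

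If $y\in B_x'$, then $a(x)\le t/|B'_x|\le3^p\bar f(y)$. If also $a(x)>C_0f(x)$, it follows that $f(x)<\bar f(y)/2$. Such points $x$ fill at most a fraction $2\omega(y)$ of $B_y$. Fubini's theorem and (11) now give the first inequality in (19). Next,
$$\omega\le\frac2t\int_B|u^q-(\operatorname{av}_Bu)^q|\le Ct^{-1/q}\|\nabla u\|_{L^m(B)} .$$
By (13), $\mu\{\omega>z\}\le C(t^{1/p}J^{1/2}/z)^m$. Since $m>1$, integration in $z$ gives the second inequality. ∎

**Lemma 3.** *Let $K$ be a ball and let $P,Q$ be polynomials of degree less than $s$, not both zero. Put $N=\operatorname{av}_K(|P|^q+|Q|^q)$ and $e=\operatorname{av}_K\big||P|^q-|Q|^q\big|$. After a possible change of the sign of $Q$,*
$$\sup_K|P-Q|\le CeN^{1/q-1},\qquad\sup_K\big||P|^{q/2}-|Q|^{q/2}\big|\le CeN^{-1/2}.$$

*Proof.* By scaling, let $K$ be the unit ball and $N=1$. Choose the sign so that $\sup|P+Q|\ge\sup|P-Q|$. Then $\sup|P+Q|\ge1/C$. Pointwise,
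$$\big||P|^q-|Q|^q\big|\ge|P^2-Q^2|\max(|P|,|Q|)^{q-2}\ge2^{2-q}|P-Q||P+Q|^{q-1}.$$
The integral $\int_K|P_1||P_2|^{q-1}$ has a positive minimum over pairs of polynomials of degree less than $s$ and supremum norm one. This gives the first bound. The second follows because $|P|,|Q|\le C$ on $K$. ∎

## 3. Proofs of the Theorems

We first treat the local fit. Write $\tilde g=\hat g/\lambda=|\tilde P|^q$. It minimizes $\|\nu-|P|^q\|_x$.

**Proposition 1.** *There is a random $U(x)\ge0$ such that*

$$\big(\sqrt{\tilde g(x)}-\sqrt{f(x)}\big)^2\le U+CaD^2,\qquad\int E_tU\,dx\le Ct^{2s/p}J.\tag{20}$$

*Proof.* Comparison with $P=0$ shows that $\int_{B'}\tilde g\le2\nu(B')$. Hence $\sup_{B'}\tilde g\le C\nu(B')/|B'|$. This bound is at most $C\bar f$ and has conditional mean at most $Ca$.

The sets $\{\tilde g>g\}$ and $\{\tilde g<g\}$ belong to $\mathcal A$, so
$$\int_{B'}|\tilde g-g|\le2\|\tilde g-g\|_x\le4\|\nu-g\|_x\le4tD+4\int_{B'}|f-g| .$$
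By (17) and the Schwarz inequality,

$$\operatorname{av}_{B'}|\tilde g-g|\le C(\bar fD+\sqrt a\,H_*).\tag{21}$$

We bound $(\sqrt{\tilde g(x)}-\sqrt{g(x)})^2$ in three cases.

- If $a<\delta\bar f$, it is at most $C\{a+\nu(B')/|B'|\}$.
- If $a\ge\delta\bar f$ and $\operatorname{av}_{B'}g\ge a/4$, it is at most $C(aD^2+H_*^2)$, by Lemma 3 and (21).
- If $a\ge\delta\bar f$ and $\operatorname{av}_{B'}g<a/4$, it is at most $Ca$, and $a\le4\operatorname{av}_{B'}(\sqrt f-\sqrt g)^2\le CH_*^2$.

Now use (17) at $x$, then (15) and (18). ∎

*Proof of Theorem 1.* The bound for $g_{n,k}$ follows from Proposition 1, (8)–(10) and (12).

For the estimate (1) we have $f_n(x)=\lambda\,w_r*\nu(x)$. The conditional mean of $w_r*\nu(x)$ is $w_r*f(x)\le Ca$, and its conditional variance is at most $Ck^{-1}\bar f\,w_r*f(x)$. Hence
$$E_t\big(\sqrt{w_r*\nu}-\sqrt{w_r*f}\big)^2\le C\min(\bar f/k,a)\le Ca/k+Ca\,1\{a<\delta\bar f\}.$$
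The integral of this is controlled by (12) and (18). By (17) and Minkowski's inequality, both $|\sqrt{w_r*f}-\sqrt{w_r*g}|$ and $|\sqrt g-\sqrt f|$ are at most $CH_*$ at $x$. It remains to show that $|\sqrt{w_r*g}-\sqrt g|\le CH$ at $x$. For $s=1$ the difference is zero.

For $s=2$ write $P_{B'}(y)=\alpha+v\cdot(y-x)/r$, where we may assume $v\ne0$. Put $N=|\alpha|+|v|\le C\bar f^{1/q}$. The difference is at most $CN^{q/2-2}|v|^2$. This is immediate if $|v|\ge|\alpha|$, and otherwise follows from Taylor's formula and $\int zw=0$. So it suffices to prove

$$|v|^2/N\le Cr^2F^*(x),\tag{22}$$

a pointwise interpolation inequality of the type studied in [17].

Let $K_i$ be the ball about $x$ of radius $2^{i-1}r$. Integrating (14) gives $\operatorname{av}_{K_j}|u-P_{K_j}|\le C4^jr^2F^*(x)$. The affine function $P_{K_{j+1}}-P_{K_j}$ is therefore at most $C2^{i-j}4^jr^2F^*(x)$ in absolute value on $K_i$, for $i>j$. Summing over $j$ and using $u\ge0$, we obtain, for some $c_1=c_1(p)\in(0,1)$,
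$$c_12^i|v|-|\alpha|\le\operatorname{av}_{K_i}(P_{B'})_-\le\operatorname{av}_{K_i}|u-P_{B'}|\le C4^ir^2F^*(x).$$
The least $i$ with $c_12^i|v|\ge2N$ gives $N\le C(N/|v|)^2r^2F^*(x)$, which is (22). ∎

For Theorem 2 we need a compactly supported approximation to Pinsker's filter $(1-|\xi|^s)_+$. Note that $(2\pi)^{-p}\int(1-|\xi|^s)_+^2d\xi=2s\Omega$.

**Lemma 4.** *For $0<\varepsilon<1$ there are a radial $W\in C_c^\infty$ and a compactly supported $G$, with $|G(z)|\le C|z|^{2s-p}$ and $\nabla^sG\in L^1$, such that*

$$\delta_0-W=(-\Delta)^sG,\qquad\sup_\xi|\xi|^s|\widehat G(\xi)|\le1+\varepsilon,\qquad\int W^2\le(1+\varepsilon)2s\Omega .\tag{23}$$

*In particular $W*P=P$ for polynomials of degree less than $s$.*

*Proof.* Choose a radial $\varphi\in C_c^\infty$ that equals one near the origin, satisfies $|1-\varphi|\le|\xi|^s$, and is close to $(1-|\xi|^s)_+$ in $L^2$. Let $W^0$ and $G^0$ have Fourier transforms $\varphi$ and $(1-\varphi)|\xi|^{-2s}$. Then $G^0$ is a multiple of $|z|^{2s-p}$ plus a smooth function. Since its transform is a smooth symbol, $G^0$ and all its derivatives decrease rapidly at infinity.

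Let $G=\chi G^0$, where $\chi$ is a smooth radial cutoff equal to one near the origin. As $\chi$ is dilated, $G^0-G$ tends to zero in the Schwartz space. Thus $W=W^0+(-\Delta)^s(G^0-G)$ satisfies (23) for a wide enough cutoff. It has compact support because $G$ does. ∎

Let $W$ and $G$ be supported in $|z|<A$. For $M\ge2A$ put
$$w(z)=M^pW(Mz),\qquad h=h(x)=r(x)/M,$$
so that $w_r=W_h$. Below, a convolution with a kernel dilated by $h$ is evaluated at $x$ with $h=h(x)$. For $|z|\le A$ the map $x\mapsto x-h(x)z$ is bi-Lipschitz, with Jacobian at least $1-A/M$. So for any integrable $\phi$ supported in $|z|\le A$,

$$\|\phi_h*\Phi\|_j\le(1-A/M)^{-1}\|\phi\|_1\|\Phi\|_j,\qquad j=1,2.\tag{24}$$

The leading stochastic and bias terms are
$$Z(x)=\bar f^{-1/2}\,W_h*(\nu-f)(x),\qquad\beta(x)=\bar f^{s/p}(u-W_h*u)(x).$$
We have $E_tZ=0$ and $E_tZ^2\le cM^p(k-1)^{-1}(W^2)_h*f$. By (23) and (24), for large $M$,

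$$\int E_tZ^2\,dx\le(1+\varepsilon)^2\,\frac{2s\Omega\,cM^p}{k-1}.\tag{25}$$

The upper bound rests on two propositions. The first bounds the bias with the sharp constant, and shows that an amount $S$ of the energy $J$ does not contribute to first order. The second reduces the error at flat points to $Z$ and $\beta$.

**Proposition 2.** *For $M\ge M_0(\varepsilon,W)$, and all $f$ and $t$,*

$$\|\beta\|_2\le(t/c)^{s/p}M^{-s}\big\{(1+2\varepsilon)(J-S)^{1/2}+Ct^{s/p}\big\}.\tag{26}$$

**Proposition 3.** *Given $w$ as above and $\gamma\in(0,1)$, there is an $\eta>0$, not depending on $f,t,k,n$, with the following property. If $x$ is flat, then $\tilde f=f_n^*(x)/\lambda$ is at most $2\bar f$. If in addition $D\le\eta$, then*

$$\big|\sqrt{\tilde f}-\sqrt{f(x)}\big|\le\tfrac12(1+\gamma)|Z-q\beta|+\gamma\big(H_*+\bar f^{1/2}D\big).\tag{27}$$

*Proof of Proposition 2.* By (3) and Hölder's inequality, $v\mapsto\int u^{q-1}v$ has norm at most $S^{-1/2}$ on the Hilbert space $\mathcal H$. Let $\psi\in\mathcal H$ represent it. Then $(-\Delta)^s\psi=u^{q-1}$, $\|\nabla^s\psi\|_2^2\le1/S$ and $\int\nabla^s\psi\cdot\nabla^su=1$. Hence $v=u-S\psi$ satisfies
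$$\|\nabla^sv\|_2^2\le J-2S+S=J-S .$$
Put $\kappa=(-1)^s\nabla^sG$, so that $|\widehat\kappa|\le1+\varepsilon$. We have $\delta_0-W_h=h^{2s}(-\Delta)^sG_h$ and $\bar f^{s/p}=(t/c)^{s/p}(Mh)^{-s}$. Therefore
$$\beta=(t/c)^{s/p}M^{-s}\big\{\kappa_h*\nabla^sv+Sh^sG_h*u^{q-1}\big\},$$
where the first convolution includes a sum over components.

For the first term we show that $\Phi\mapsto\kappa_h*\Phi$ has $L^2$ norm at most $\sup|\widehat\kappa|+o(1)$ as $M\to\infty$, uniformly over positive $h$ with Lipschitz constant $1/M$. By (24) and approximation in $L^1$, we may assume $\kappa\in C^1$.

Let $K_y$ and $K_y^+$ be the balls about $y$ of radii $\sqrt M\,h(y)$ and $(\sqrt M+2A)h(y)$. On $K_y^+$ we have $h(x)/h(y)=1+O(M^{-1/2})$. So $\kappa_{h(x)}-\kappa_{h(y)}$ is bounded by $CM^{-1/2}h(y)^{-p}$ and is supported in a ball of radius $2Ah(y)$. Plancherel's theorem and Young's inequality give
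$$\|\kappa_h*\Phi\|_{L^2(K_y)}\le(\sup|\widehat\kappa|+CM^{-1/2})\|\Phi\|_{L^2(K_y^+)} .$$
Square this, divide by $|K_y|$ and integrate in $y$. For each $x$, both $\{y:x\in K_y\}$ and $\{y:x\in K_y^+\}$ lie between balls about $x$ of radii $\sqrt Mh(x)(1\pm CM^{-1/2})$. The integral of $|K_y|^{-1}$ over either set is thus $1+O(M^{-1/2})$, and the claim follows.

For the second term, let $\phi$ and $\phi'$ be the restrictions of $|z|^{s-p}$ and $|z|^{3s-p}$ to $|z|<A$. Then $G^2\le C\phi\phi'$, $\phi\in L^1$ and $\phi'\in L^{p/(p-2s)}$. Also $u^{2q-2}=f\cdot f^{2s/p}$. The Schwarz and Hölder inequalities, with $\mu(B)=t$, give
$$(h^sG_h*u^{q-1})^2\le C(\phi_h*f)\,h^{2s}(\phi_h'*f^{2s/p})\le Ct^{2s/p}\,\phi_h*f .$$
By (24), the integral of this is at most $Ct^{2s/p}$. ∎

*Proof of Proposition 3.* The assertions are invariant under translation, dilation, and multiplication of $f$ and $\nu$ by a common constant. So we may take $x=0$, $r=1$, $\bar f=1$ and $t=c$; the total mass of $f$ is not used. Flatness then means $\|\nu-1\|_x\le c\eta$.

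The function $w$ is smooth and radial, so it is a finite signed mixture of indicators of balls in $B'$. Hence $w*\nu(0)=1+O(\eta)$. Also $\|\tilde g-1\|_x\le2\|\nu-1\|_x$, so $\int_{B'}|\tilde g-1|\le4c\eta$. By Lemma 3, after a choice of sign, $\tilde P=1+O(\eta)$ on $B'$. Therefore $\tilde f=1+O(\eta)$, which proves the first assertion.

Now let $D\le\eta$, so that $\|f-1\|_x\le2c\eta$. The ball of radius $\eta^{1/p}$ about the origin has mass at most $3c\eta$. By (16),
$$|\sqrt{\tilde f}-\sqrt{f(0)}|\le C+C\eta^{s/p}H_* .$$
This proves (27) when $\eta$ is small and $H_*$ exceeds a constant $H_0=H_0(\gamma)$.

Suppose then that $H_*\le H_0$. Let $o(1)$ denote quantities that tend to zero with $\eta$, uniformly under this restriction. We first show that $u$ is close to one.

The norms $\|F\|_{L^2(B')}$ and $\|u\|_{L^q(B')}$ are bounded, and hence so is $\|\nabla u\|_{L^m(B')}$. Consider the cubes $Q\subset B'$ of a grid of side $\varrho$, and put $e_Q=\|u-\operatorname{av}_Qu\|_{L^q(Q)}$. Then $\big|\int_Qf-|Q|\big|\le2c\eta$, and
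$$e_Q\le C\min\big\{\|\nabla u\|_{L^m(Q)},(\varrho^p+\eta)^{1/q}\big\},\qquad\|u-1\|_{L^q(Q)}\le2e_Q+(2c\eta)^{1/q}.$$
The rest of $B'$ has volume $O(\varrho)$ and mass $O(\varrho+\eta\varrho^{-p})$. Thus
$$\int_{B'}|u-1|^q\le C(H_0)\big\{(\varrho^p+\eta)^{1-m/q}+\varrho+\eta\varrho^{-p}\big\},$$
which is $o(1)$ if $\varrho$ tends to zero slowly. In particular $\|\sqrt f-1\|_{L^2(B')}=o(1)$. Applying (14) to $u-1$ on a small ball gives
$$|u(0)-1|\le C\varrho^sH_0+C\varrho^{-p}\int_{B'}|u-1| ,$$
so $f(0)=1+o(1)$ as well.

Next we linearize. The function $\Psi(z)=z^2-qz^{2/q}$ has $\Psi'(1)=0$ and grows quadratically. So for $z\ge0$ and $z'\in[3/4,5/4]$,
$$|\Psi(z)-\Psi(z')|\le C|z-z'|\,(|z-1|+|z'-1|).$$
Put $e=\Psi(\sqrt f)-\Psi(\sqrt{\tilde g})=f-\tilde g-q(u-\tilde P)$. By (17), (21) and Lemma 3, $|\sqrt f-\sqrt{\tilde g}|\le C(H+H_*+D)$ on $B'$. The Schwarz inequality now gives
$$|e(0)|+|w*e(0)|\le o(1)(H_*+D).$$
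Since $w*\tilde P=\tilde P$,
$$\tilde f-f(0)=Z+w*(f-\tilde g)(0)-(f-\tilde g)(0)=Z-q\beta+w*e(0)-e(0).$$
Division by $\sqrt{\tilde f}+\sqrt{f(0)}=2+o(1)$ proves (27). ∎

*Proof of Theorem 2: upper bound.* Put $y_n=\{q^2(L-S)n/(p\Omega)\}^{1/(p+2s)}$. Then

$$\rho_n=\frac{(p+2s)\Omega y_n^p}{4n}=\frac14\Big\{\frac{2s\Omega y_n^p}n+q^2(L-S)y_n^{-2s}\Big\}.\tag{28}$$

We fix the constants in the order $\varepsilon,W,M,\gamma,\eta$, and set
$$k=\lceil cn(M/y_n)^p\rceil,\qquad\ell=\lceil\gamma k\rceil .$$
Both $1/k$ and $(k/n)^{2s/p}$ are of order $\rho_n$, and $1/k\le C(p,s)M^{-p}\rho_n$. Choose $M$ so that (25) and (26) hold and $(1+\varepsilon^{-1})/(k-1)\le\varepsilon\rho_n$ for large $n$. Given $\gamma$, take $\eta$ from Proposition 3. All bounds below are uniform over $J(f)\le L$.

Consider the flat points first. When $D\le\eta$ we use (27). When $D>\eta$ the squared error of $\sqrt{\tilde f}$ is at most $2\bar f+f$, and by (10) this event has conditional probability at most $C(a/\bar f)\eta^{-4}k^{-2}$. With (10), (12), (15) and $E_tZ=0$, we obtain
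$$\int E_t\,1\{\text{flat}\}\big(\sqrt{\tilde f}-\sqrt f\big)^2\le\frac{(1+\gamma)^3}4\Big\{\int E_tZ^2+q^2\|\beta\|_2^2\Big\}+C\gamma\Big(t^{2s/p}L+\frac1k\Big)+\frac C{\eta^4k^2}.$$
Insert (25) and (26), average over $T$ using (8) and (9), and compare with (28). If $\gamma$ is small enough, the flat points contribute at most $(1+O(\varepsilon)+o(1))\rho_n$ to the risk, where the constant in $O(\varepsilon)$ is absolute.

At the other points the estimate is $g_{n,\ell}$. Failure of (5) implies $\omega+D>\eta$. By (10), (19) and $ET\le k/n$,
$$\pi_n:=\int f(x)\Pr\{x\text{ is not flat}\}\,dx\le C\eta^{-1}\big\{(k/n)^{1/p}L^{1/2}+k^{-1/2}\big\}\to0 .$$
Now let $\lambda,U,a,D$ refer to the $\ell$th neighbor. By (9) and (20),
$$(\sqrt{g_{n,\ell}}-\sqrt f)^2\le2\lambda U+C\lambda D^2a\,1\{a>C_0f\}+Cf\,\Xi,\qquad\Xi=\lambda D^2+(\sqrt\lambda-1)^2 .$$
The first term has expected integral at most $C(\ell/n)^{2s/p}L$, which is at most $\varepsilon\rho_n$ if $\gamma$ is small. By (10) and (19), the second has expected integral at most $C\ell^{-1}(\ell/n)^{1/p}L^{1/2}=o(\rho_n)$.

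For the third term, (10) and the moments of the beta law give $E\,\Xi^2\le C\ell^{-2}$ for large $\ell$. By the Schwarz inequality, its expected integral over the points that are not flat is at most $C\ell^{-1}\pi_n^{1/2}=o(\rho_n)$.

The maximal risk is thus at most $(1+O(\varepsilon)+o(1))\rho_n$. Letting $\varepsilon$ decrease to zero sufficiently slowly with $n$ gives the required parameters.

*Proof of Theorem 2: lower bound.* We follow the van Trees approach to Pinsker's bound [8], perturbing $u_0=f_0^{1/q}$ on cubes of equal mass. Fix a small $\varepsilon>0$.

Let $\Lambda_j$ be the eigenvalues of the form $\int|\nabla^s\phi|^2$ on $H_0^s((0,1)^p)$. Weyl's law [1] states that $\#\{j:\Lambda_j\le z^{2s}\}\sim c(z/2\pi)^p$ as $z\to\infty$. Put $\sigma_j^2=(Y^s\Lambda_j^{-1/2}-1)_+$, and keep only the finitely many $j$ with $\sigma_j>0$. For a large fixed $Y$, the orthonormal eigenfunctions $\phi_j$ then satisfy

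$$\sum_j\frac{\sigma_j^2}{1+\sigma_j^2}>(1-\varepsilon)(p+2s)\Omega Y^p,\qquad\sum_j\sigma_j^2\|\nabla^s\phi_j\|_2^2<(1+\varepsilon)p\Omega Y^{p+2s}.\tag{29}$$

By approximation, (29) also holds for some orthonormal $\phi_j\in C_c^\infty((0,1)^p)$, which we use from now on.

Let $\tau=\{Y/((1-\varepsilon)y_n)\}^p$. Then $\tau\to0$, $n\tau\to\infty$ and $n\tau^{1+2s/p}\asymp1$. Fix a cube of $f_0$-mass greater than $1-\varepsilon$. Divide it into cubes of side about $\tau^{1/(2p)}$, and pack each of these with equal smaller cubes. In this way we obtain disjoint cubes $Q_i$ with centers $x_i$ such that $f_0(x_i)|Q_i|\sim\tau$ uniformly. For large $n$ their number lies between $(1-\varepsilon)/\tau$ and $1/\tau$.

Let $\phi_{ij}$ be the copy of $\phi_j$ on $Q_i$ with $L^2$ norm one, and set
$$u_\theta=u_0+\frac2q\sum_{i,j}f_0(x_i)^{-s/p}\theta_{ij}\phi_{ij},\qquad f_\theta=u_\theta^q\Big/\int u_\theta^q .$$
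Take $\theta_{ij}=\sigma_j\zeta_{ij}/(2\sqrt n)$. The $\zeta_{ij}$ are independent, with a common smooth compactly supported density of mean zero, variance one and Fisher information at most $1+\varepsilon$. Uniformly on the support of this prior, $u_\theta/u_0=1+O((n\tau)^{-1/2})$, so $\int u_\theta^q\to1$.

By (29), the prior mean of $\int|\nabla^su_\theta|^2-S$ is at most
$$(1+o(1))\frac{(1+\varepsilon)p\Omega Y^{p+2s}}{q^2n\tau^{1+2s/p}}=(1+o(1))(1+\varepsilon)(1-\varepsilon)^{p+2s}(L-S).$$
The contributions of the different cubes are independent and of size $O(\tau)$. By Hoeffding's inequality, $J(f_\theta)>L$ has prior probability at most $e^{-c_1/\tau}=o(\rho_n)$, for some $c_1>0$. Projection onto the unit ball of $L^2$ allows us to assume $\int\hat f\le1$, so the loss is bounded. It therefore suffices to bound the Bayes risk from below.

Direct differentiation gives, uniformly,
$$\partial\sqrt{f_\theta}/\partial\theta_{ij}=(1+o(1))\phi_{ij}+O(\tau^{1/2})\sqrt{f_\theta}.$$
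So the Fisher information $I$ of one observation for $\theta_{ij}$ is $4+o(1)$. Likewise $\psi_{ij}=\int\sqrt{f_\theta}\,\phi_{ij}$ has derivative $\psi_{ij}'=1+o(1)$ in $\theta_{ij}$.

The van Trees inequality [8] bounds the Bayes quadratic risk for $\psi_{ij}$ from below by $(E\psi_{ij}')^2/(nEI+I_0)$, where $I_0\le4n(1+\varepsilon)/\sigma_j^2$ is the information of the prior. Apply it with the other coordinates held fixed, and sum by Bessel's inequality. By (28) and (29), the Bayes risk is at least
$$(1+o(1))\,\frac{1-\varepsilon}{\tau}\,\frac1{4n(1+\varepsilon)}\sum_j\frac{\sigma_j^2}{1+\sigma_j^2}\ge(1+o(1))\frac{(1-\varepsilon)^{p+2}}{1+\varepsilon}\,\rho_n .$$
Since $\varepsilon$ is arbitrary, the proof is complete. ∎

## 4. Comparison with Kernel Estimates

*Proof of Theorem 3.* (a) Choose $\varepsilon\in(0,1/2]$ with $S\{(1-\varepsilon)^{1/q}+\varepsilon^{1/q}\}^2\le L$. Let
$$v=(1-\varepsilon)^{1/q}u_0+\varepsilon^{1/q}N^{-p/q}u_0(\cdot/N),\qquad f=v^q\Big/\int v^q .$$
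Then $\int v^q\ge1$, so $J(f)\le L$ by the triangle inequality. Fix $n$ and $w$ and let $N\to\infty$. Then $\int v^q\to1$, and the following estimates are uniform in $b$ and in the sample.

If $b>N^{1/2}$, the ball $|x|<N^{1/4}$ has $\hat f_b$-mass $o(1)$ and $f$-mass at least $1-\varepsilon-o(1)$. If $b\le N^{1/2}$, the complement of the $n$ balls of radius $N^{3/4}$ about the observations has $\hat f_b$-mass $o(1)$ and $f$-mass at least $\varepsilon-o(1)$. In both cases $d^2(\hat f_b,f)\ge\varepsilon-o(1)$.

(b) Put $\langle x\rangle=(4+|x|^2)^{1/2}$ and take $f\propto\langle x\rangle^{-p}(\log\langle x\rangle)^{-\gamma}$. Then $|\nabla^su|^2=O(\langle x\rangle^{-p}(\log\langle x\rangle)^{-2\gamma/q})$, which is integrable.

If $b$ exceeds a suitable constant, then $\hat f_b\le f/4$ on the unit ball, and the loss is bounded below. Otherwise $\hat f_b$ vanishes outside a set of volume $O(n)$. Since $f$ is radially decreasing, the complement of such a set has mass at least $c_1(\log n)^{1-\gamma}$.

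(c) We combine scaling with a standard hypercube argument (compare [4]). Take a density $\phi$ with $\phi^\alpha\in C_c^\infty$, and $2n$ pairs of translates of it, all with disjoint supports. Choose one member of each pair at random, and let $f$ be the average of the chosen members.

At least $n$ pairs receive no observation. For each of them the choice remains uniform given the sample, and the posterior expected loss on that pair is at least $1/(4n)$. The Bayes risk is thus at least $1/4$.

Replacing $f$ by $N^pf(N\,\cdot)$ leaves this risk unchanged and multiplies $\int|\nabla^sf^\alpha|^2$ by $N^{2p\alpha+2s-p}$. The exponent is not zero, so a suitable $N>0$ places the whole finite family in the class. ∎

The functional $J$ is closely related to the bias formula of [16]. For a radial weight function, the leading bias found there is a multiple of $(k/n)^{2/p}\Delta f/f^{2/p}$. The Hellinger distance divides it by $2\sqrt f$. For $s=2$, wherever $f$ is smooth and positive,
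$$\frac{\Delta f}{f^{1/2+2/p}}=q\Big(\Delta u+(q-1)\frac{|\nabla u|^2}u\Big).$$
So the factor $f^{-2/p}$ produces exactly the power of $f$ that Theorem 3(c) singles out. The relative bias at remote points is still large, as Mack and Rosenblatt showed. For $p>2s$, however, Theorem 1 bounds its total effect by $J(f)$. Their one-dimensional examples lie outside this range, and the first case inside it, $p=3$ with $s=1$, agrees with the observation in [22].

On the density of Theorem 3(b), with $p\ge5$ and $s=2$, the classical estimate of Theorem 1 with $k\asymp n^{4/(p+4)}$ has risk $O(n^{-4/(p+4)})$. A kernel estimate with the same weight function converges no faster than a power of $1/\log n$, even if its bandwidth is chosen with knowledge of $f$.

The exact constant has been obtained only for integer $s$ and known $L$. We have not shown that the unmodified estimate (1) attains that constant, or that it satisfies (4) for $s\ge3$. Parts (a) and (b) of Theorem 3 concern a bandwidth that does not vary with $x$.

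## References

[1] Agmon, S. (1965). *Lectures on Elliptic Boundary Value Problems.* Van Nostrand, Princeton.

[2] Allard, T., and Bölcskei, H. (2026). Entropy and minimax risk of hypoelliptic pseudodifferential operators. arXiv:2603.23744.

[3] Biau, G., and Devroye, L. (2015). *Lectures on the Nearest Neighbor Method.* Springer, Cham.

[4] Birgé, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* **71** 271–291.

[5] Breiman, L., Meisel, W., and Purcell, E. (1977). Variable kernel estimates of multivariate densities. *Technometrics* **19** 135–144.

[6] Brenner, S. C., and Scott, L. R. (2008). *The Mathematical Theory of Finite Element Methods*, 3rd ed. Springer, New York.

[7] Efroimovich, S. Yu., and Pinsker, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Problems Inform. Transmission* **18** 175–189.

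[8] Gill, R. D., and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[9] Goldenshluger, A., and Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* **159** 479–543.

[10] Hedberg, L. I. (1972). On certain convolution inequalities. *Proc. Amer. Math. Soc.* **36** 505–510.

[11] Hjort, N. L., and Jones, M. C. (1996). Locally parametric nonparametric density estimation. *Ann. Statist.* **24** 1619–1647.

[12] Juditsky, A., and Lambert-Lacroix, S. (2004). On minimax density estimation on $\mathbb R$. *Bernoulli* **10** 187–220.

[13] Lieb, E. H. (1983). Sharp constants in the Hardy–Littlewood–Sobolev and related inequalities. *Ann. of Math.* **118** 349–374.

[14] Loader, C. R. (1996). Local likelihood density estimation. *Ann. Statist.* **24** 1602–1618.

[15] Loftsgaarden, D. O., and Quesenberry, C. P. (1965). A nonparametric estimate of a multivariate density function. *Ann. Math. Statist.* **36** 1049–1051.

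[16] Mack, Y. P., and Rosenblatt, M. (1979). Multivariate $k$-nearest neighbor density estimates. *J. Multivariate Anal.* **9** 1–15.

[17] Maz'ya, V., and Shaposhnikova, T. (1999). On pointwise interpolation inequalities for derivatives. *Math. Bohem.* **124** 131–148.

[18] Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.

[19] Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

[20] Rozenblum, G. V. (1972). Distribution of the discrete spectrum of singular differential operators. *Soviet Math. Dokl.* **13** 245–249.

[21] Sart, M. (2024). About the optimal estimation of a density with infinite support under Hellinger loss. *Electron. J. Statist.* **18** 4526–4577.

[22] Terrell, G. R., and Scott, D. W. (1992). Variable kernel density estimation. *Ann. Statist.* **20** 1236–1265.

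[23] van der Vaart, A. W., and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[24] Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.

[25] Zhao, P., and Lai, L. (2020). Analysis of KNN density estimation. arXiv:2010.00438.
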